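# A sharp antagonism threshold for belief oscillations over signed networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much antagonism a network needs before indecision can give way to oscillations in the belief model of Bizyaeva, Franci and Leonard. On all-to-all networks, the critical fraction of the group that an agent may oppose is $p_*=(2-\sqrt2)/4\approx14.6\%$. Below it, single-topic beliefs that start near consensus, or from a generic small perturbation of indecision, converge to an equilibrium at every level of attention. This holds for concave saturation when an agent weighs itself as it weighs a neighbor, and with an $O(1/N)$ correction for $N$ agents when it weighs itself less. Above $p_*$ we construct networks with stable oscillations, so the threshold is exact. Asymptotically, the same constant decides whether indecision can break in a Hopf bifurcation for multiple topics with an eventually balanced belief system, and for a single topic on regular expanders.

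## I. Introduction

A cooperative group that pays enough attention to its members' beliefs reaches a decision. A group with antagonistic relationships may instead cycle between decisions indefinitely. A designer who wants to exclude such cycles needs to know how much antagonism is safe, preferably through a rule that each agent can check locally.

Bizyaeva, Franci and Leonard [1] showed that a nonlinear model of multi-topic belief formation, based on [2], can lose its neutral state in a Hopf bifurcation. They ruled this out when the communication and belief system graphs are both undirected, or both eventually positive up to switching. Their later paper [3] also treats structurally balanced graphs. For a single topic, convergence away from the bifurcation is usually obtained from symmetry [4] or from the monotonicity that structural balance provides [5]. Eventual positivity and frustration are studied for related models in [6], [7].

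None of these graph classes tolerates arbitrarily placed antagonism. One antagonistic tie per agent can take an arbitrarily large complete graph out of all of them (Section VI-B). Quantitative Perron–Frobenius theorems for matrices with negative entries appear in [8], [9]. The criterion of [8] for symmetric matrices, $\mathbf 1^TM\mathbf 1\ge\sqrt{(N-1)^2+1}\,\|M\|_F$, allows a $\pm1$ matrix fewer than $N/2$ negative entries in total. We allow a positive fraction of negative entries in every row, without symmetry, and find the largest admissible fraction.

We make three contributions.

1. We extend the exclusion of Hopf bifurcations in [1] to all graphs whose antagonism index, defined in (2), is below $p_*$.
2. For one topic, concave saturation and self-reinforcement no larger than imitation, we prove convergence below this threshold at every attention level. The result covers an explicit cone of initial states and generic small perturbations of indecision. Some restriction on the initial state is necessary.
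3. We show that $p_*$ cannot be increased in either result, and that it is also the threshold for single-topic Hopf bifurcation on every sufficiently good regular expander.

The second result is the main one. The first is a short application of Perron–Frobenius theory for cones [10]. The convergence proof borrows the static characteristic of an open feedback loop [11], a Popov-type energy estimate [12], and the fact that concave maps reduce inequality in the Lorenz order [13]. Its key step shows that a network can sustain steep saturation slopes only if it has few antagonistic paths of length two. Our extremal graphs are excitatory–inhibitory pairs of populations in the spirit of [14]. Bounding the damage at each vertex follows the notion of local resilience in [15].

Sections II and III give the background and the model. Section IV treats networks below the threshold, and Section V proves sharpness. Section VI contains examples. The convergence theorem is proved in the Appendix.

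## II. Mathematical preliminaries

### A. Notation

For $x\in\mathbb R^N$ let $\langle x\rangle=\frac1N\sum_ix_i$, and let $\Pi=\frac1N\mathbf 1\mathbf 1^T$. Inequalities and scalar functions apply entrywise, and $\odot$ is the entrywise product. An eigenvalue is *leading* if it has maximal real part. It is *strictly dominant* if it is positive, algebraically simple and larger than the modulus of every other eigenvalue.

The constants $p_*=(2-\sqrt2)/4$, $c=1-p_*$ and $\theta=\sqrt2-1$ satisfy
$$8p_*c=1,\qquad \theta=1-4p_*,\qquad c\theta+p_*=\tfrac12,\qquad c\theta-p_*=\tfrac\theta2. \tag{1}$$
The *agreement cone* is
$$\mathcal K=\{x\ge0:\ \min_ix_i\ge\theta\max_ix_i\}.$$

### B. Signed graphs

A signed directed graph has an adjacency matrix $A$ with entries in $\{0,1,-1\}$ and zero diagonal. Agent $i$ *opposes* agent $k$ if $A_{ik}=-1$. The graph is *complete* if no off-diagonal entry is zero.

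*Switching* replaces $A$ by $\Theta A\Theta$, where $\Theta$ is diagonal with entries $\pm1$. We call $A$ *eventually balanced* if, after switching, all sufficiently high powers of $A$ are positive. Such a matrix has a strictly dominant eigenvalue, with left and right eigenvectors satisfying $w_iv_i>0$ for all $i$ [16, Theorem 2.2].

The *antagonism index* of a matrix $M\in[-1,1]^{N\times N}$ is
$$p(M)=\max_i\frac1{2N}\sum_k(1-M_{ik}). \tag{2}$$
For a complete graph, $Np(A+I)$ is the largest number of agents that any one agent opposes. A missing edge counts as half an antagonistic edge. For $0\le s\le1$ we have $p(A+sI)=p(A+I)+(1-s)/(2N)$.

### C. Invariant cones and Hopf bifurcation

**Proposition II.1** (Krein–Rutman; see [10]). *Let $\mathcal C\subset\mathbb R^N$ be a closed, convex, pointed cone with nonempty interior. If $M$ maps $\mathcal C\setminus\{0\}$ into the interior of $\mathcal C$, then $M$ has a strictly dominant eigenvalue. Its right eigenvector can be chosen in the interior of $\mathcal C$, and its left eigenvector positive on $\mathcal C\setminus\{0\}$.*

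**Proposition II.2** ([17, Chapters 3 and 5]). *Consider a smooth odd system $\dot x=J(u)x+\frac16C(x,x,x)+O(|x|^5)$. Suppose a simple pair of eigenvalues crosses the imaginary axis at $\pm i\omega\ne0$ with positive speed when $u=u^*$, and all other eigenvalues have negative real part. Let $v,w$ be right and left eigenvectors for $i\omega$ with $w^Tv=1$. Suppose that, at $u^*$,*
$$L=\operatorname{Re}\,w^TC(v,v,\bar v)<0 .$$
*Then for $u$ slightly above $u^*$ there is a stable periodic orbit. It attracts every solution that starts near $0$ and off the codimension-two stable manifold of $0$.*

In this case the Hopf bifurcation is called *supercritical*.

## III. Belief formation model

In the model of [1], $N$ agents communicate over a signed graph with adjacency matrix $A_a$. They share a belief system, which is a signed graph on the topics with adjacency matrix $A_o$. The belief of agent $i$ on topic $j$ obeys
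$$\dot z_{ij}=-dz_{ij}+uS_1\Big(\alpha z_{ij}+\gamma\sum_k(A_a)_{ik}z_{kj}\Big)+u\sum_{l\ne j}S_2\Big((A_o)_{jl}\Big[\beta z_{il}+\delta\sum_k(A_a)_{ik}z_{kl}\Big]\Big). \tag{3}$$
Here $d>0$ is the resistance, $u>0$ is the attention, and $\alpha,\beta,\gamma,\delta\ge0$ are gains. The saturations $S_1,S_2$ are smooth, odd and bounded, with slope $1$ at $0$. We assume $\gamma+\delta>0$ and $\beta+\delta>0$, so that both graphs enter (3). Switching either graph only changes the signs of some coordinates.

For a single topic we take $\gamma>0$, and the model is
$$\dot z=-dz+uS_1(\alpha z+\gamma A_az),\qquad z\in\mathbb R^N. \tag{4}$$

By [1, Proposition IV.1] and its proof, the eigenvalues of the Jacobian of (3) at $0$, with multiplicity, are
$$-d+u(\alpha+\gamma\lambda+\beta\mu+\delta\lambda\mu),\qquad\lambda\in\sigma(A_a),\ \mu\in\sigma(A_o). \tag{5}$$
For (4) they are $-d+u(\alpha+\gamma\lambda)$. Let $K$ be the largest real part of the expression in parentheses. If $K>0$, indecision loses stability at $u^*=d/K$.

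## IV. Indecision-breaking below the threshold

The constant $p_*$ enters through the following estimate.

**Lemma IV.1** (One round of communication). *Let $P$ be row stochastic, and let $0\le B\le P$ have row sums at most $p<p_*$. Then every $x\in\mathcal K$ satisfies*
$$\theta'Px\le(P-2B)x\le Px,\qquad\text{where }\ \theta'=\frac{(1-p)\theta-p}{(1-p)\theta+p}>\theta .$$

*Proof.* By scaling, assume $x\in[\theta,1]^N$. Put $s_+=((P-B)x)_i\ge(1-p)\theta$ and $s_-=(Bx)_i\in[0,p]$. The ratio of $((P-2B)x)_i$ to $(Px)_i$ is $(s_+-s_-)/(s_++s_-)$, which lies in $[\theta',1]$. The number $\theta'$ is strictly decreasing in $p$, and by (1) it equals $\theta$ at $p=p_*$. ∎

**Proposition IV.2** (Dominant eigenvalue). *If $M\in[-1,1]^{N\times N}$ and $p(M)<p_*$, then the conclusions of Proposition II.1 hold with $\mathcal C=\mathcal K$.*

*Proof.* Write $M/N=\Pi-2B$. Then $0\le B\le\Pi$, and the row sums of $B$ are at most $p(M)$. For nonzero $x\in\mathcal K$, Lemma IV.1 gives $Mx/N\in\langle x\rangle[\theta',1]^N$. This set lies in the interior of $\mathcal K$. ∎

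**Theorem IV.3** (No Hopf bifurcation). *Suppose that $A_a$ and $A_o$ have strictly dominant eigenvalues. This holds, in particular, if each is eventually balanced or can be switched to have index below $p_*$. Then the Jacobian of (3) at $0$ has a single leading eigenvalue, which is real and simple. The bifurcation at $u^*$ is therefore not a Hopf bifurcation. The same holds for (4) under the assumption on $A_a$ alone.*

*Proof.* We argue as in [1, Proposition V.1]. Let $\rho_a,\rho_o$ be the dominant eigenvalues. Every other pair $(\lambda,\mu)$ satisfies
$$\gamma|\lambda|+\beta|\mu|+\delta|\lambda||\mu|<\gamma\rho_a+\beta\rho_o+\delta\rho_a\rho_o,$$
and the claim follows from (5). The single-topic case is immediate. ∎

Theorem IV.3 says nothing about oscillations of large amplitude or about later bifurcations. The main result excludes these in the agreement cone, with no loss in the constant.

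**Theorem IV.4** (Convergence at every attention level). *Consider (4) with $S_1$ nondecreasing and concave on $[0,\infty)$ and with $0\le\alpha\le\gamma$. Suppose $M=A_a+(\alpha/\gamma)I$ satisfies $p(M)<p_*$. Then the following hold for every $u>0$.*

*1) Every solution that starts in $\pm\mathcal K$ stays there and converges to an equilibrium. If $u>u^*$ and the solution is nonzero, then all entries of the limit are nonzero and have the same sign.*

*2) There is a hyperplane $H$ such that, for each $\xi\notin H$ and all sufficiently small $\varepsilon>0$, the solution starting at $\varepsilon\xi$ enters $\pm\mathcal K\setminus\{0\}$. Statement 1) then applies to it.*

The proof is in the Appendix. It also applies when the edges have arbitrary weights in $[-1,1]$.

## V. Graphs that attain the threshold

Let $\mathcal H(N,k)$ be the following complete signed graph on $N$ agents. There is a set $T$ of $k$ agents, each agent outside $T$ opposes every agent in $T$, and all other edges are positive. Its adjacency matrix $A$ has $p(A+I)=k/N$.

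**Theorem V.1** (Stable oscillations above the threshold). *Suppose $S_1'''(0)<0$ and $S_2'''(0)<0$. Let the communication graph be $\mathcal H(N,k)$ with $p_*<k/N<1/2$.*

*1) For all $\alpha\ge0$ and $\gamma>0$, system (4) has a supercritical Hopf bifurcation at $u^*$.*

*2) Fix the gains and an eventually balanced $A_o$. If $N$ is large enough and $k/N$ is close enough to $p_*$, then (3) has a supercritical Hopf bifurcation at $u^*$.*

*Proof.* Put $t=k/N$. The range of $(A_a+I)/N$ is the plane of vectors that are constant on $T$ and on its complement. On this plane the matrix acts as
$$G=\begin{pmatrix}t&1-t\\-t&1-t\end{pmatrix},\qquad\det(\nu I-G)=\nu^2-\nu+2t(1-t). \tag{6}$$
Since $8t(1-t)>1$, the roots are $\nu=\frac12+i\omega$ and $\bar\nu$, with $\omega=\sqrt{2t(1-t)-1/4}>0$. Hence $A_a$ has the simple eigenvalues $\lambda=N\nu-1$ and $\bar\lambda$, which have positive real part. Its other eigenvalues equal $-1$.

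The eigenvector $v$ for $\lambda$ equals $1$ on $T$ and $(\nu-t)/(1-t)$ off $T$. The latter value has squared modulus $t/(1-t)$. The spectral projector $(G-\bar\nu I)/(2i\omega)$ has diagonal entries $\frac12\pm i\frac{1-2t}{4\omega}$. So, with $w$ the left eigenvector normalized by $w^Tv=1$,
$$\chi:=w^T(|v|^2\odot v)=\frac1{2(1-t)}\Big(1+i\,\frac{(1-2t)^2}{2\omega}\Big).$$
It follows that $\operatorname{Re}(\nu\chi)=t$, and therefore
$$\operatorname{Re}\chi>0,\qquad\operatorname{Re}(\lambda\chi)=k-\frac1{2(1-t)}>0. \tag{7}$$

1\) The pair $\lambda,\bar\lambda$ generates the leading eigenvalues of the Jacobian, which cross the imaginary axis with speed $K>0$. With $\lambda_1=\alpha+\gamma\lambda$, the coefficient in Proposition II.2 is
$$L=u^*S_1'''(0)|\lambda_1|^2\operatorname{Re}(\lambda_1\chi).$$
It is negative by (7).

2\) Let $\rho_o$ be the dominant eigenvalue of $A_o$, with real eigenvectors normalized by $w_o^Tv_o=1$. Put $\lambda_2=\beta+\delta\lambda$. As $N\to\infty$ and $t\to p_*$, we have $\arg\lambda\to0$. Thus eventually $\operatorname{Re}(\lambda_2(\rho_o-\mu))>0$ for every other $\mu\in\sigma(A_o)$. The expressions in parentheses in (5) that come from the eigenvalue $-1$ of $A_a$ stay bounded, while $(\gamma+\delta\rho_o)\operatorname{Re}\lambda\to\infty$. So the leading eigenvalues are the simple non-real pair generated by $(\lambda,\rho_o)$ and $(\bar\lambda,\rho_o)$.

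Since $S_2$ is odd, the factors $(A_o)_{jl}$ can be taken outside $S_2$ in (3). Evaluating the cubic terms on $v\otimes v_o$ gives
$$L=u^*\chi_o\Big[S_1'''(0)|\lambda_1|^2\operatorname{Re}(\lambda_1\chi)+\rho_oS_2'''(0)|\lambda_2|^2\operatorname{Re}(\lambda_2\chi)\Big],$$
where $\chi_o=\sum_j(w_o)_j(v_o)_j^3>0$. By (7), $L<0$. ∎

The index $p(A_a)=k/N+1/(2N)$ of these graphs can be arbitrarily close to $p_*$, so the constant in Theorem IV.3 is optimal. When $\alpha=\gamma$, as in all the examples of [1], the single-topic threshold is exact for each group size.

**Corollary V.2** (Exact threshold). *Consider (4) with $S_1=\tanh$ and $\alpha=\gamma$, and let $1\le k<N/2$. The following are equivalent.*

*1) For every complete signed graph on $N$ agents in which each agent opposes at most $k$ others, and for every $u>0$, all solutions starting in $\mathcal K$ converge.*

*2) $k<p_*N$.*

*Proof.* Theorem IV.4 shows that 2) implies 1). If 2) fails, then $k>p_*N$ because $p_*$ is irrational, and Theorem V.1 applies. Since $\mathcal K$ has interior points arbitrarily near $0$, some solutions starting in $\mathcal K$ tend to the periodic orbit. ∎

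The threshold for Hopf bifurcation does not require a dense network. Consider an unsigned directed graph without loops in which all in-degrees and out-degrees equal $\Delta$. Let $P$ be its adjacency matrix divided by $\Delta$, and put $s=\|P-\Pi\|_2$. For large random undirected regular graphs, $s\le(2\sqrt{\Delta-1}+o(1))/\Delta$ with high probability [18]. A *$p$-signing* assigns signs to the directed edges so that each agent opposes at most $p\Delta$ neighbors.

**Theorem V.3** (Expanders). *For each $p\in(0,1)$ with $p\ne p_*$ there is $s_0>0$, independent of $N$ and $\Delta$, such that the following hold whenever $s\le s_0$.*

*1) If $p<p_*$, every $p$-signing has a strictly dominant eigenvalue, and so satisfies the assumption on $A_a$ in Theorem IV.3.*

*2) If $p>p_*$, some $p$-signing has as its leading eigenvalues a simple non-real pair with positive real part. For this signing, (4) has a Hopf bifurcation at $u^*$.*

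*Proof.* Put $E=P-\Pi$.

1\) Write $A_a/\Delta=P-2B$ with $0\le B\le P$. The row sums of $B$ are at most $p$ and its column sums are at most $1$. Use the norm $\|x\|_8=\langle|x|^8\rangle^{1/8}$. Riesz–Thorin interpolation gives
$$\|2B\|_8\le2p_*^{7/8}<0.38,\qquad\|E\|_8\le2s^{1/4}.$$
Choose $\varepsilon\in(0,0.01]$ with $(1-\theta')\theta/(\theta-\varepsilon)\le1-\theta$. Then choose $s_0$ so that $\|E\|_8\le\varepsilon/100$.

The set $U=\{v+h:\ v\in[\theta,1]^N,\ \|h\|_8\le\varepsilon\}$ is compact and convex, has nonempty interior, and satisfies $\langle x\rangle\ge\theta-\varepsilon>0.4$. It therefore generates a cone as in Proposition II.1.

Let $x=v+h\in U$. By Lemma IV.1, $(P-2B)v=g\odot Pv$ for some $g\in[\theta',1]^N$. Hence
$$(P-2B)x=\big[\langle x\rangle\mathbf 1-\langle v\rangle(\mathbf 1-g)\big]+\big[g\odot Ev+(E-2B)h\big].$$
By the choice of $\varepsilon$, the first bracket lies in $\langle x\rangle[\theta,1]^N$. The second has norm less than $0.4\varepsilon<\langle x\rangle\varepsilon$. So $(P-2B)x/\langle x\rangle$ is interior to $U$, and Proposition II.1 applies.

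2\) Fix $t_0$ with $p_*<t_0<\min(p,\frac12)$, and take any set $T$ of $\lfloor t_0N\rfloor$ agents. Let $V$ consist of the agents outside $T$ that have at most $p\Delta$ neighbors in $T$. Let each agent in $V$ oppose its neighbors in $T$, and make all other edges positive. This is a $p$-signing.

Put $t=|T|/N$ and $t'=|V|/N$. Since $\operatorname{tr}E=-1$, we have $N\ge1/s$. By Chebyshev's inequality applied to $E\mathbf 1_T$, at most $Ns^2/(p-t_0)^2$ agents lie outside $T\cup V$. Thus $tt'\to t_0(1-t_0)>1/8$ uniformly as $s\to0$.

Let $I_V,I_T$ be the coordinate projections. The matrix $A_a/\Delta=P-2I_VPI_T$ is within $3s$, in the Euclidean operator norm, of $R=\Pi-2I_V\Pi I_T$. The range of $R$ is spanned by $\mathbf 1$ and $\mathbf 1_V$, with $R\mathbf 1=\mathbf 1-2t\mathbf 1_V$ and $R\mathbf 1_V=t'\mathbf 1$. Hence $q(R)=0$ for $q(\nu)=\nu(\nu^2-\nu+2tt')$. The nonzero eigenvalues of $R$ are simple and equal $\frac12\pm i\omega$, with $\omega$ bounded away from zero.

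Since $q(R)=0$ and $\|R\|_2\le1$, we have $\|(\nu I-R)^{-1}\|_2\le C/|q(\nu)|$ for $|\nu|\le2$, with an absolute constant $C$. Take discs of a small fixed radius around the three roots of $q$. For small $s$, no matrix on the segment from $R$ to $A_a/\Delta$ has an eigenvalue outside these discs. So the number of eigenvalues in each disc is constant along the segment, which proves the claim. ∎

## VI. Examples

Throughout this section we use (4) with $S_1=\tanh$, $d=1$ and $\alpha=\gamma=0.1$.

### A. One unpopular agent

In $\mathcal H(6,1)$, five agents oppose a sixth, who cooperates with all of them. The nonzero eigenvalues of $A_a+I$ are $3\pm i$. A stable oscillation appears at $u^*=10/3$, with period near $6\pi$.

With seven agents we have $1/7<p_*$. However each agent of a complete graph chooses one other to oppose, all solutions in $\mathcal K$ converge for every $u$.

The limit can depend on the initial state. For $\mathcal H(7,1)$ the matrix $7G$ has eigenvalues $4$ and $3$. The eigenvectors for $4$ are $v=(2,1)$ and $w=(-1,3)$, so $w^Tv=1$ and $w^Tv^3=-5$. The pitchfork at $u^*=5/2$ is therefore subcritical. For $u$ slightly below $u^*$, the cone contains both the stable neutral state and an unstable nonzero equilibrium.

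### B. Graphs that are not eventually balanced

Let $0<t=k/N<p_*$. The polynomial (6) has real roots $\nu_-<\frac12<\nu_+$ and is positive at $\nu=t$, so $t<\nu_-$. The dominant eigenvectors of $\mathcal H(N,k)$, normalized by $w^Tv=1$, satisfy
$$\sum_{i\in T}w_iv_i=\frac{t-\nu_-}{\nu_+-\nu_-}<0 .$$
Thus the graph is not eventually balanced, even for $k=1$. It has negative cycles of length two, so it is neither undirected nor structurally balanced.

### C. Oscillations outside the agreement cone

Take a complete graph in which agent $i\in\{1,2,3,4\}$ opposes agents $i+1$ and $i+2$ modulo $4$, and all other edges are positive. Then $p(A_a+I)=2/N$. The plane given by $z_3=-z_1$, $z_4=-z_2$ and $z_i=0$ for $i>4$ is invariant. On it,
$$\dot z_1=-z_1+u\tanh\big(0.2(z_1-z_2)\big),\qquad\dot z_2=-z_2+u\tanh\big(0.2(z_1+z_2)\big).$$
This planar system has a Hopf bifurcation at $u=5$. Hence no positive bound on the index can give convergence from *all* initial states at all attention levels.

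## Appendix: proof of Theorem IV.4

From here on, $p$ stands for $p_*$. Write $M/N=\Pi-2B$ and $q=B\mathbf 1$, so that $0\le B\le\Pi$ and $q_i\le p(M)<p$. Put
$$b_1=\langle B\mathbf 1\rangle,\qquad b_2=\langle B^2\mathbf 1\rangle .$$
These are the densities of antagonistic walks of lengths one and two. After rescaling time by $d$, (4) becomes
$$\dot z=-z+f(y),\qquad y=m\mathbf 1-2Bz,\qquad m=\langle z\rangle, \tag{8}$$
where $f(s)=(u/d)S_1(\gamma Ns)$. On $(0,\infty)$ the function $f$ is positive and nondecreasing, $f(s)/s$ is nonincreasing, and $f'(s)\le f(s)/s$. By oddness, it suffices in statement 1) to treat a solution with $z(0)\in\mathcal K\setminus\{0\}$.

### Step 1: Invariant cones

For $r>0$ and $h_i\ge r$, call the set of nonnegative multiples of vectors in $\prod_i[r,h_i]$ a *box cone*. It is closed and convex, and $f$ maps it into itself. Indeed, if $v$ is in the box and $s>0$, then $f(sr)\le f(sv_i)\le f(sr)v_i/r$, so $rf(sv)/f(sr)$ is in the box.

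The cone $\mathcal K$ is a box cone. By Lemma IV.1, $z\in\mathcal K$ implies $f(y)\in\mathcal K$, and hence $z+\varepsilon\dot z\in\mathcal K$ for $0\le\varepsilon\le1$. So $\mathcal K$ is forward invariant by Nagumo's theorem. The solution is bounded, and $z(t)\ge e^{-t}z(0)>0$.

Define $x=z/m$, $\eta=\mathbf 1-2Bx$ and $F=f(m\eta)/m$. Then
$$\dot m=m(\langle F\rangle-1),\qquad\dot x=F-\langle F\rangle x .$$
This system extends smoothly to $m=0$, where $F=f'(0)\eta$. Let $\Omega$ be the $\omega$-limit set of $(m(t),x(t))$. It is compact and consists of complete trajectories.

On $\Omega$, Lemma IV.1 gives $\eta\in[\theta',1]^N$ for some $\theta'>\theta$. So $\langle F\rangle$ is bounded below by a positive constant, and each trajectory in $\Omega$ satisfies
$$x(t)=\int_{-\infty}^t\exp\Big(-\int_s^t\langle F\rangle\Big)F(s)\,ds .$$
This yields the following principle.

> $(*)$ If $\eta$ lies in a given box cone at every point of $\Omega$, then so does $x$.

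### Step 2: A bound on the slopes

Let $\mathcal T=\{\tau\in[0,1]^N:\langle\tau\rangle=p\}$, and define
$$\operatorname{top}(v)=\max_{\tau\in\mathcal T}\langle\tau\odot v\rangle,\qquad X=\max_\Omega\operatorname{top}(x).$$
Thus $X$ is the largest share of the total belief held by a fraction $p$ of the agents. For $v\ge0$ we have $(Bv)_i\le\operatorname{top}(v)$, because each row of $NB$ is bounded above by an element of $\mathcal T$.

Applying $(*)$ to the box $[\theta',1]^N$ and using (1) gives
$$p\le X\le\frac p{p+c\theta'}<2p .$$
Define
$$r=1-2X,\qquad g=\frac{cr}{1-X},\qquad\ell=\frac pX,\qquad\kappa=\frac{2Xr}p .$$
As a function of $X\in[p,2p]$, $g$ decreases from $1-2p$ to $\frac12$. The function $\kappa$ is concave, with endpoint values $\sqrt2$ and $4\theta>\sqrt2$. Hence
$$r>\theta,\qquad\tfrac12<g\le1-2p,\qquad\kappa\ge\sqrt2. \tag{9}$$
The definitions give $g(\ell-p)=c(\ell-2p)$. Since $2pc=\frac14$, this implies
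$$\tfrac14-g(1-\ell)=c(\ell-g),\qquad\ell-g=\frac{(g-\frac12)^2}{c-g}. \tag{10}$$

We claim that
$$\limsup_{t\to\infty}\ \max_if'(y_i(t))\le1/g. \tag{11}$$
At a point of $\Omega$ with $\operatorname{top}(x)=X'\le X$, we have $\min\eta\ge1-2X'$ and $\min x\le(1-X')/c$. So $\min\eta\ge g\min x$ on $\Omega$.

Fix $g'\in(0,g)$. For all large $t$ we then have $\min y\ge g'\min z$. The right derivative of $\underline z=\min z$ is therefore at least $-\underline z+f(g'\underline z)$.

If $g'f'(0)\le1$, then $f'\le1/g'$ on $[0,\infty)$. Otherwise, let $z_0$ be the smallest positive solution of $f(g'z_0)=z_0$. Scalar comparison gives $\liminf\underline z\ge z_0$, so $\liminf\min y\ge g'z_0$. Moreover, $f'(g'z_0)\le f(g'z_0)/(g'z_0)=1/g'$. In both cases the left side of (11) is at most $1/g'$. Letting $g'\to g$ proves the claim.

### Step 3: Steep slopes force few antagonistic walks

We prove that
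$$2b_1+\frac{8p\,b_2}{g^2-4p^2}<g^2. \tag{12}$$

*A box adapted to the graph.* On $\Omega$ we have $\eta\in[r,1]^N$. At a point with $\operatorname{top}(x)=X'$, principle $(*)$ gives $\min x\ge r\max x\ge rX'/p$. Hence
$$1-2X'\le\eta_i\le1-2X'\vartheta_i,\qquad\vartheta_i=rq_i/p\in[0,1]. \tag{13}$$
The ratio $(1-2X'\vartheta_i)/(1-2X')$ is nondecreasing in $X'$, and $2X\vartheta_i=\kappa q_i$. Multiplying (13) by $r/(1-2X')$ shows that $\eta$ lies in the cone over the box
$$Q=\prod_i[\,r,\ 1-\kappa q_i\,].$$
By $(*)$, so does $x$, at every point of $\Omega$.

*The most unequal state.* Choose a point of $\Omega$ and $\tau\in\mathcal T$ with $\langle\tau\odot x\rangle=X$. Write $x=v/\langle v\rangle$ with $v\in Q$. Then
$$1-X=\langle(\mathbf 1-\tau)\odot x\rangle\ge cr/\langle v\rangle,$$
so $\langle v\rangle\ge g$. Therefore
$$gx\le\mathbf 1-\kappa q. \tag{14}$$

Along the complete trajectory through this point, $\langle\tau\odot x\rangle$ is at its maximum. Its derivative vanishes, so $\langle\tau\odot F\rangle=X\langle F\rangle$. It follows that
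$$X\le\frac{\operatorname{top}(F)}{\langle F\rangle}\le\frac{\operatorname{top}(\eta)}{\langle\eta\rangle}. \tag{15}$$
To see the second inequality, write $F_i=\varphi(\eta_i)$, where $\varphi$ is nondecreasing and $\varphi(s)/s$ is nonincreasing. Choose $\tau'\in\mathcal T$ and $s_0>0$ such that $\eta_i\ge s_0$ wherever $\tau_i'>0$, and $\eta_i\le s_0$ wherever $\tau_i'<1$. This $\tau'$ attains both $\operatorname{top}(\eta)$ and $\operatorname{top}(F)$. With $\varphi_0=\varphi(s_0)/s_0$,
$$\langle\tau'\odot F\rangle\le\varphi_0\langle\tau'\odot\eta\rangle,\qquad\langle(\mathbf 1-\tau')\odot F\rangle\ge\varphi_0\langle(\mathbf 1-\tau')\odot\eta\rangle,$$
which gives (15).

*Counting walks.* Let $h=\min_{\tau''\in\mathcal T}\langle\tau''\odot q\rangle$. Then $b_1\le h+cp=h+\frac18$. Pairing (14) with $\tau$ gives $gX\le p-\kappa h$, that is, $\kappa h\le X(\ell-g)$. By (9) and $X<2p$,
$$2b_1\le\frac14+\frac{4p(\ell-g)}{\sqrt2}. \tag{16}$$

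At the chosen point $X'=X$, so (13) gives $\operatorname{top}(\eta)\le p-\kappa h$. By (15),
$$2\langle Bx\rangle=1-\langle\eta\rangle\ge1-\ell+\kappa h/X .$$
Apply $B$ to (14) and average:
$$\kappa b_2\le b_1-g\langle Bx\rangle\le\frac18-\frac{g(1-\ell)}2+h\Big(1-\frac{g\kappa}{2X}\Big).$$
The last term is nonpositive, since $g\kappa/(2X)=gr/p>\theta/(2p)>1$. By (9) and (10),
$$b_2\le\frac{c(\ell-g)}{2\sqrt2}. \tag{17}$$

*Proof of (12).* Suppose first that $g>5/8$. Then $g^2>0.39>2p+4p^2$. The trivial bounds $b_1\le p$ and $b_2\le p^2$ show that the left side of (12) is at most $2pg^2/(g^2-4p^2)<g^2$.

Now suppose $g=\frac12+s$ with $0<s\le\frac18$. Since $1-g\ge2p$, we have $g^2-4p^2\ge2s$. By (10), (16) and (17), the left side of (12) is at most
$$\frac14+\frac{s^2}{\sqrt2\,(c-g)}\Big(4p+\frac1{4s}\Big)\le\frac14+s\,\frac{p/2+1/4}{\sqrt2\,(c-5/8)}=\frac14+s<g^2 .$$
Here the numerator and denominator of the last fraction both equal $(4-\sqrt2)/8$. This proves (12).

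### Step 4: An energy estimate for the mean belief

By (9), (12) and continuity, there is $D>1/g$ such that
$$a:=2pD<1,\qquad\Gamma:=D^2\Big(2b_1+\frac{8p\,b_2}{D^{-2}-4p^2}\Big)<1 .$$
Let $y_0=\min\{s\ge0:f'(s)\le D\}$. By (11), there is $t_0$ such that $y(t)\ge y_0\mathbf 1$ for $t\ge t_0$. Replace $f$ on $(-\infty,y_0]$ by its tangent line at $y_0$. The solution still satisfies (8) for $t\ge t_0$, and now $f$ is $C^1$ with $0\le f'\le D$ on $\mathbb R$.

For each $m\in\mathbb R$, the map $\zeta\mapsto f(m\mathbf 1-2B\zeta)$ is a contraction in the maximum norm, with constant $a$. Its fixed point $\zeta(m)$ is $C^1$ in $m$. The derivative $\zeta'$ is the fixed point of a contraction $\xi\mapsto\Lambda(\mathbf 1-2B\xi)$, where $\Lambda$ is diagonal with entries in $[0,D]$. This contraction preserves $[0,D]^N$, so $0\le\zeta'\le D\mathbf 1$.

Put $\tilde z=z-\zeta(m)$ and $\psi(m)=\langle\zeta(m)\rangle-m$. The integral form of the mean value theorem gives $f(y)-\zeta(m)=-W(t)\tilde z$, where $W$ is continuous and $0\le W\le2DB$. Therefore
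$$\dot{\tilde z}=-\tilde z-W\tilde z-\zeta'(m)\dot m,\qquad\dot m=\psi(m)-\langle W\tilde z\rangle. \tag{18}$$

The propagator of $\dot\xi=-W\xi$ has the Peano–Baker expansion
$$\Phi(t,s)=\sum_{j\ge0}(-1)^j\Phi_j(t,s),\qquad0\le\Phi_j(t,s)\le\frac{(t-s)^j}{j!}(2DB)^j\quad(t\ge s).$$
Put $n_j=(2D)^j\langle B^j\mathbf 1\rangle$, so that $n_{j+1}\le an_j$. The number $\langle W(t)\Phi(t,s)\zeta'(m(s))\rangle$ is the difference of two nonnegative sums, one over even $j$ and one over odd $j$. With $\sigma=t-s$, these sums are at most
$$D\Big(n_1+\frac{n_2}a(\cosh a\sigma-1)\Big)\qquad\text{and}\qquad D\,\frac{n_2}a\sinh a\sigma,$$
respectively. Since $n_1\ge n_2/a$, the first bound is at least the second. It therefore bounds the absolute value of the difference. Define
$$k(\sigma)=De^{-\sigma}\Big(n_1+\frac{n_2}a(\cosh a\sigma-1)\Big),\qquad\text{so that}\qquad\int_0^\infty k=D\Big(n_1+\frac{a\,n_2}{1-a^2}\Big)=\Gamma .$$
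For $t\ge t_1\ge t_0$, variation of constants in (18) gives
$$|\dot m(t)-\psi(m(t))|\le\int_{t_1}^tk(t-s)|\dot m(s)|\,ds+\|\tilde z(t_1)\|_\infty\,e^{-(1-a)(t-t_1)}. \tag{19}$$

Take $t_1=t_0$, multiply by $|\dot m|$ and integrate. Young's convolution inequality and the Cauchy–Schwarz inequality yield
$$(1-\Gamma)\int_{t_0}^t\dot m^2\le\int_{m(t_0)}^{m(t)}\psi(s)\,ds+C\Big(\int_{t_0}^t\dot m^2\Big)^{1/2},$$
with $C$ independent of $t$. The first term on the right is bounded because $m$ is bounded. Thus $\dot m$ is square integrable. Since $\ddot m$ is bounded, $\dot m\to0$. The first equation of (18) and $\|W\|_\infty\le a<1$ then give $\tilde z\to0$. Hence also $\psi(m)=-\langle\tilde z\rangle\to0$.

Suppose that $m$ does not converge. Its limit points form an interval $\mathcal I$ of positive length, and $\psi=0$ on $\mathcal I$. There are arbitrarily large times $t_1$ at which $m$ is the midpoint of $\mathcal I$. For as long as $m$ remains in $\mathcal I$ after such a time, integrating (19) gives
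$$\int_{t_1}^t|\dot m|\le\frac{\|\tilde z(t_1)\|_\infty}{(1-\Gamma)(1-a)} .$$
For large $t_1$ the right side is less than $|\mathcal I|/4$. Then $m$ stays within $|\mathcal I|/4$ of the midpoint forever, which contradicts the definition of $\mathcal I$.

So $m$ converges, and hence $z=\zeta(m)+\tilde z$ converges. As the limit of a solution of (4), the limit point is an equilibrium, and it lies in $\mathcal K$.

### Step 5: Leaving indecision

We return to the original $f$. Let $\rho,v,w$ be the dominant eigenvalue and eigenvectors of $M/N$ given by Proposition IV.2. There is $\varepsilon_0>0$ with $w^Tz\ge\varepsilon_0|z|$ on $\mathcal K$. If $u>u^*$, then $f'(0)\rho>1$, and
$$\frac{d}{dt}w^Tz=(f'(0)\rho-1)\,w^Tz+O(|z|^3)$$
is positive for all small nonzero $z\in\mathcal K$. So a nonzero solution in $\mathcal K$ cannot tend to $0$. Nonzero elements of $\mathcal K$ have positive entries, which completes statement 1).

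For statement 2), let $H=\{\xi:w^T\xi=0\}$, and let $J$ be the Jacobian at $0$. If $\xi\notin H$, the direction of $e^{tJ}\xi$ tends to that of $\pm v$. So $e^{t_2J}\xi$ is interior to $\pm\mathcal K$ for some $t_2$. At time $t_2$ the solution starting from $\varepsilon\xi$ equals $\varepsilon e^{t_2J}\xi+o(\varepsilon)$, which lies in $\pm\mathcal K\setminus\{0\}$ for small $\varepsilon>0$. ∎
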